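\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[title]{appendix}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{coro}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tmix}{t_{\mathrm{mix}}}

\begin{document}
\title{Sharp Sampling Error and Mixing Time for Langevin Monte Carlo with Spatially Varying Preconditioning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Preconditioned Langevin Monte Carlo multiplies the gradient and the noise covariance by a matrix $H(x)$. Bhattacharya and Jiang proved a Wasserstein sampling guarantee for constant $H$, and geometric ergodicity when $H$ oscillates little and the step size is not too small. We treat every measurable $H$ with $I\le H\le(1+\delta)I$. For an $m$-strongly log-concave target on $\R^p$ with condition number $\kappa$, and $\delta\le1$, spatial variation adds a Wasserstein error of order at most $\delta\sqrt{\kappa p/m}$, and this order is attained. For small step sizes $\gamma$ in high dimension, the worst-case mixing time is
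\[
\frac1{m\gamma}\exp\Big\{\delta^2p\Big(\kappa+\log\frac1{m\gamma}\Big)\Big\},
\]
up to absolute constants in the exponent. When $\delta^2\kappa p$ is small, the convergence rate is dimension-free.
\end{abstract}

\section{Introduction}
Many statistical procedures need draws from a distribution $\Pi$ on $\R^p$ with density proportional to $\exp\{-g(x)\}$. Langevin Monte Carlo (LMC) produces approximate draws from evaluations of $\nabla g$. Its theory is most developed under the condition
\begin{equation}\label{convex}
mI\le\nabla^2g(x)\le MI\qquad\text{for all }x\in\R^p;
\end{equation}
see, for example, \cite{Dal,DM,DMM}. As in optimization, one may try to adapt the method to the local shape of $g$ through a positive definite matrix $H(x)$. This gives the algorithm
\begin{equation}\label{alg}
x_{k+1}=x_k-\gamma H(x_k)\nabla g(x_k)+\sqrt{2\gamma}\,H(x_k)^{1/2}\xi_{k+1},
\end{equation}
with step size $\gamma>0$ and independent $N(0,I)$ vectors $\xi_k$.

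Bhattacharya and Jiang \cite{BJ} study \eqref{alg} for inference and for approximate sampling. Their Theorems 1 and 2 give geometric ergodicity and a central limit theorem (CLT). These require the oscillation of $H$ to be small in terms of the condition number, and $\gamma$ to exceed a threshold that is positive unless $H$ is constant. Their explicit bound on the rate is exponentially close to one in $p$, even for constant $H$. Their Theorem 4 gives Wasserstein accuracy $\epsilon$, for constant $H$ only, with a number of iterations at least of order $p^5\epsilon^{-4}$. They leave sampling with general $H$ as an open question.

We strengthen these theorems and show how far they can be strengthened. With $\delta$ the relative oscillation of $H$ and $\kappa=M/m$, the new features are as follows. First, we give a convergence rate in total variation for every bounded, uniformly positive definite, measurable $H$, with no lower restriction on $\gamma$. Second, we prove matching lower bounds. In particular, even for a standard Gaussian target and a diagonal $H$, mixing can take $\gamma^{-c\delta^2p}$ steps. Third, we prove a Wasserstein sampling bound for the same class of $H$, and show that its variation term is optimal for $\delta\le1$, simultaneously in $\delta,\kappa,p$ and $m$.

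We use the distances
\[
\|\mu-\nu\|_{TV}=\sup_A|\mu(A)-\nu(A)|,\qquad
W_2(\mu,\nu)=\inf_{X\sim\mu,\,Y\sim\nu}(\E|X-Y|^2)^{1/2},
\]
and write $KL$ for relative entropy. The letters $c,C$ denote positive absolute constants that may change between occurrences.

Section~\ref{sec:main} states the results. Section~\ref{sec:ex} describes the two examples behind the lower bounds. Appendices~\ref{appA} and~\ref{appB} contain the proofs.

\section{Main Results}\label{sec:main}
A constant preconditioner is a linear change of variables. In that case the best Wasserstein bound we know under \eqref{convex} alone is due to Pedrotti and Whalley \cite{PW}. It is recalled in Theorem~\ref{thm:PW} and is one of our inputs. For varying $H$, the works \cite{PP,FNHP} assume differentiable coefficients. They target $\Pi$ through a diffusion whose drift contains the divergence of $H$, a term absent from \eqref{alg}. Omitting it is known to change the invariant law \cite{Xif,RN}. Roy and Zhang \cite{RZ} give qualitative criteria for geometric ergodicity of Metropolized chains with varying $H$ and of unadjusted chains with constant $H$. We are not aware of earlier matching upper and lower bounds for \eqref{alg} with varying $H$.

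\subsection{Inference with a Spatially Varying Preconditioner}
\begin{assumption}\label{a1}
The function $g$ is $C^2$ and satisfies \eqref{convex} with $0<m\le M$. Its minimizer is denoted by $x^*$.
\end{assumption}
\begin{assumption}\label{a2}
The map $H$ is Borel, its values are symmetric, and $I\le H(x)\le(1+\delta)I$ for all $x$, where $\delta\ge0$.
\end{assumption}

\begin{remark}\label{rem:norm}
The identity matrix is only a normalization. If $H_0\le H(x)\le(1+\delta)H_0$ for a positive definite $H_0$, our results apply to $H_0^{-1/2}x_k$, with $m,M$ bounding $H_0^{1/2}\nabla^2g\,H_0^{1/2}$. Wasserstein bounds in the original coordinates gain a factor $\|H_0\|^{1/2}$. The first hypothesis on $H$ in \cite{BJ}, namely $m_HI\le H\le M_HI$, therefore suffices: take $H_0=m_HI$. Their second hypothesis, $\|H^{-1}(x)-H^{-1}(y)\|\le\beta/M_H$, implies $H(y)\le(1+\beta)H(x)$. When it holds, one may also take $H_0=H(x^*)/(1+\beta)$ and $\delta=2\beta+\beta^2$.
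\end{remark}

Let $P$ be the kernel of \eqref{alg}. The qualitative statement follows from a standard drift argument, once $g$ itself is used as the Lyapunov function.

\begin{prop}\label{prop:clt}
Under Assumptions~\ref{a1} and~\ref{a2}, suppose that $0<\gamma<2/((1+\delta)M)$. Then $P$ is geometrically ergodic, with a unique stationary law $\pi_\gamma$ of finite second moment. For every Borel $f$ of at most linear growth and every $x_0$, the sequence $k^{-1/2}\sum_{i<k}(f(x_i)-\pi_\gamma f)$ converges in law to a centered, possibly degenerate, normal distribution.
\end{prop}

With $H_0=m_HI$ the range is $0<\gamma<2/(MM_H)$, which contains that of \cite[Theorems 1 and 2]{BJ}. The case $g=M|x|^2/2$, $H=(1+\delta)I$ shows that it cannot be enlarged.

The rate is governed by
\begin{equation}\label{Theta}
\Theta=\delta^2(1+\delta)^3\,p\,\Big(\kappa+\one\{\delta^2p>c_0\}\log\frac1{m\gamma}\Big),
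\end{equation}
where $c_0\in(0,1)$ is an absolute constant fixed in Lemma~\ref{lem:meet}. We measure mixing from a ball around the mode:
\[
\tmix=\min\Big\{k:\ \|P^k(x,\cdot)-\pi_\gamma\|_{TV}\le\tfrac14\ \text{ whenever }|x-x^*|\le3\sqrt{\kappa p/m}\Big\}.
\]

\begin{theorem}\label{thm:upper}
Under Assumptions~\ref{a1} and~\ref{a2}, suppose that $0<\gamma\le1/((1+\delta)M)$. For all $x$ and $k$,
\[
\|P^k(x,\cdot)-\pi_\gamma\|_{TV}\le C\sqrt{\kappa p+g(x)-g(x^*)}\ \exp\big\{-c\,m\gamma k\,e^{-C\Theta}\big\}.
\]
In particular, $\tmix\le C(m\gamma)^{-1}e^{C\Theta}\log(2\kappa p)$.
\end{theorem}
\begin{proof}
See Appendix~\ref{appA}, which also proves Proposition~\ref{prop:clt}.
\end{proof}

\begin{remark}
If $\delta^2\kappa p\le c_0$, the decay is $e^{-cm\gamma k}$, as for ordinary LMC. No continuity of $H$ is needed for this.
\end{remark}

Both terms in \eqref{Theta} are necessary.

\begin{theorem}\label{thm:lower}
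Let $0<m\le M$, $0<\delta\le1$, $p\ge2$ and $0<\gamma\le1/((1+\delta)M)$. In each case below there are a quadratic $g$ and a preconditioner $H$, satisfying Assumptions~\ref{a1} and~\ref{a2}, for which the stated bound holds.
\begin{enumerate}
\item[(a)] If $\kappa\ge32$ and $\delta^2\kappa p\ge C$, then $\tmix\ge(m\gamma)^{-1}e^{c\delta^2\kappa p}$.
\item[(b)] If $m\gamma\le c\delta^3$ and $\delta^2p\ge C\log\log\frac1{m\gamma}$, then $\tmix\ge(m\gamma)^{-1-c\delta^2p}$. Here $g(x)=m|x|^2/2$ and $H$ is diagonal.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{appB}.
\end{proof}

\begin{coro}\label{cor}
Under the conditions of Theorem~\ref{thm:lower}(b), let $\tmix^*$ be the supremum of $\tmix$ over all $g,H$ satisfying Assumptions~\ref{a1} and~\ref{a2}. Then
\[
c\,\delta^2p\Big(\kappa+\log\frac1{m\gamma}\Big)\le\log(m\gamma\,\tmix^*)\le C\,\delta^2p\Big(\kappa+\log\frac1{m\gamma}\Big).
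\]
\end{coro}
\begin{proof}
For the lower bound use the larger of (a) and (b) if $\kappa\ge32$, and (b) otherwise. For the upper bound use Theorem~\ref{thm:upper} and $\log(2\kappa p)\le\log(2\delta^2\kappa p)+\log\frac1{m\gamma}\le C\Theta$.
\end{proof}

\begin{remark}
Fix $\delta\in(0,1]$, let $p$ be large, and take $m\gamma=\exp(-e^{\delta^2p/C})$. Part (b) gives $m\gamma\,\tmix\ge\exp(e^{c\delta^2p})$. Any bound on $m\gamma\,\tmix$ that is uniform in the step size must therefore be doubly exponential in the dimension. The same growth appears in known upper estimates for the constants of Krylov--Safonov theory \cite{Moo}, the continuous counterpart of this problem.
\end{remark}

\subsection{Approximate Sampling with a Spatially Varying Preconditioner}
We now compare the chain with $\Pi$. We use the following result for $H=I$.

\begin{theorem}[{\cite[Theorem 1]{PW}}]\label{thm:PW}
Under Assumption~\ref{a1}, if $0<\gamma\le1/M$, the stationary law $\hat\pi_\gamma$ of \eqref{alg} with $H=I$ satisfies $W_2(\hat\pi_\gamma,\Pi)\le6\gamma M\sqrt{p/m}$.
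\end{theorem}

\begin{theorem}\label{thm:W}
Under Assumptions~\ref{a1} and~\ref{a2}, suppose that $0<\gamma\le1/((1+\delta)M)$. Put $R_x=(1+\delta\sqrt{2\kappa})|x-x^*|+\sqrt{2p/m}$. For all $x$ and $k$,
\begin{equation}\label{Wup}
W_2(P^k(x,\cdot),\Pi)\le e^{-m\gamma k/4}R_x+\Big(6\gamma M+3\delta\sqrt{(1+\delta)\kappa}\Big)\sqrt{\frac pm}.
\end{equation}
Conversely, for all $0<m\le M$, $p\ge2$ and $\delta\le1$, there are $g,H$ satisfying the assumptions such that, for every $\gamma$ in the above range,
\begin{equation}\label{Wlow}
W_2(\pi_\gamma,\Pi)\ge\frac{\delta}{48}\sqrt{\frac{\kappa(p-1)}m}.
\end{equation}
\end{theorem}
\begin{proof}
See Appendix~\ref{appA} for \eqref{Wup} and Appendix~\ref{appB} for \eqref{Wlow}.
\end{proof}

\begin{remark}
Let $\epsilon\le\sqrt{p/m}$ and $\delta\le\frac{\epsilon}{13}\sqrt{m/(\kappa p)}$. With $\gamma=\frac{\epsilon}{18M}\sqrt{m/p}$, the error in \eqref{Wup} is at most $\epsilon$ once
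\[
k\ge\frac{72\,\kappa}{\epsilon}\sqrt{\frac pm}\,\log\frac{3R_x}{\epsilon}.
\]
Thus the $\sqrt p/\epsilon$ complexity of \cite{PW} holds for every measurable preconditioner with this much oscillation. By \eqref{Wlow}, the permitted oscillation is optimal up to an absolute constant, whatever the step size in our range.
\end{remark}

\section{Examples}\label{sec:ex}
Both examples have Gaussian targets, so their slow mixing is caused by the preconditioner alone.

\subsection{An Ill-Conditioned Gaussian}\label{ex1}
Write $x=(u,y)\in\R\times\R^d$ with $d=p-1$, and let $g(x)=\frac m2u^2+\frac M2|y|^2$. Set $b=\delta/2$, $a=1+b$ and $v(y)=d^{-1/2}(\operatorname{sgn}y_i)_{i\le d}$, with $\operatorname{sgn}0=1$. The matrices
\[
H_\pm(x)=\begin{bmatrix}a&\mp b\,v(y)^{\mathsf T}\\ \mp b\,v(y)&aI\end{bmatrix}
\]
have eigenvalues in $\{1,a,1+\delta\}$. They divert a part of the gradient in $y$, of size about $\delta\sqrt{Mp}$, into the weakly confined direction $u$. The choice $H=H_+$ displaces $u$ and gives \eqref{Wlow}. Using $H_+$ on $\{u>0\}$ and $H_-$ elsewhere creates two wells and gives Theorem~\ref{thm:lower}(a).

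\subsection{A Standard Gaussian}\label{ex2}
Let $g(x)=m|x|^2/2$. After multiplying $x$ by $\sqrt m$, the target is $N(0,I)$ and the step size is $h=m\gamma$. Given a large integer $\Lambda$, let $J$ be the largest integer with $\Lambda^{J+2}\le h^{-1/5}$. Define
\[
T_j=\Lambda^{J+2-j},\qquad\omega_j=\sqrt{\frac{10}{hT_j}}\quad(0\le j\le J+1),\qquad f_\omega(x)=\frac1p\sum_{i=1}^p\cos(\omega x_i).
\]
The statistic $f_{\omega_j}$, which we call level $j$, relaxes within about $T_j$ steps. Set $\sigma_0(x)=0$ and, for $1\le j\le J$,
\[
\sigma_j(x)=\begin{cases}\operatorname{sgn}f_{\omega_j}(x)&\text{if }|f_{\omega_j}(x)|>\delta/50,\\ \sigma_{j-1}(x)&\text{otherwise.}\end{cases}
\]
For $\sigma=\pm1$, let $S_\sigma$ be the set of $x$ such that $\sigma_j(x)=\sigma$ for more than $J/2$ indices $j$. These two sets are disjoint. We shall find a diagonal $H$ that traps the chain in either of them.

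The idea is to store one bit in the position of the chain. A preconditioner can shift one level by an amount of order $\delta$, and noise undoes the shift with probability about $e^{-c\delta^2p}$. It cannot shift all levels at once. However, when one level is disturbed, the next level is fast enough to take over. Acting on two levels at a time then suffices, and the bit is lost only if half of the $J\asymp\log(1/h)$ levels fail together. Correcting only after rare errors is an idea from feedback coding \cite{SK}. The hierarchical counting of faults follows the approach of G\'acs \cite{Gacs}.

\subsection{Concluding remarks}
\begin{enumerate}
\item Proposition~\ref{prop:clt} and Theorem~\ref{thm:upper} remove the smallness condition on $H$ and the lower bound on $\gamma$ from \cite{BJ}. Corollary~\ref{cor} identifies the worst-case mixing time up to constants in the exponent.
\item Theorem~\ref{thm:W} answers their question on sampling with general $H$, for the algorithm \eqref{alg}. At $\delta=0$ its bias term is that of \cite{PW}, which we do not improve.
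\item We have not shown that the logarithm in \eqref{Theta} is necessary outside the range of Theorem~\ref{thm:lower}(b). We do not claim optimality for $\delta>1$.
\item The extremal preconditioners are discontinuous, and the second depends on $\gamma$. Better bounds may hold under a quantitative smoothness condition on $H$.
\end{enumerate}

\begin{appendices}
\section{Coupling Analysis of the Preconditioned Algorithm}\label{appA}
Normalize $x^*=0$ and $g(0)=0$. Then $m|x|^2\le2g(x)\le M|x|^2$ and $|\nabla g|^2\ge2mg$. Put
\[
G(x)=x-\gamma\nabla g(x),\qquad B=(1+\delta)Mp,\qquad K=\delta^2B/m=\delta^2(1+\delta)\kappa p.
\]

\begin{proof}[Proof of Proposition~\ref{prop:clt}]
Taylor's formula gives
$Pg\le g-\gamma\langle\nabla g,H\nabla g\rangle+\frac12M\gamma^2|H\nabla g|^2+\gamma M\operatorname{tr}H$.
Since $H^2\le(1+\delta)H$ and $H\ge I$,
\begin{equation}\label{drift}
Pg\le g-\gamma\Big(1-\frac{\gamma(1+\delta)M}2\Big)|\nabla g|^2+\gamma B.
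\end{equation}
Hence $V=1+g$ satisfies $PV\le\lambda V+L$ for some $\lambda<1$ and $L<\infty$. The transition density is bounded below by a positive constant on each compact subset of $\R^p\times\R^p$. So the chain is Lebesgue irreducible and aperiodic, and the sublevel sets of $V$ are small. By \cite[Lemma 15.2.8, Theorems 16.0.1 and 17.0.1]{MT}, such a chain is $V$-uniformly ergodic, has $\pi_\gamma V<\infty$, and satisfies the CLT whenever $f^2/V$ is bounded.
\end{proof}

From now on $\gamma(1+\delta)M\le1$. Then $G$ is $(1-m\gamma)$-Lipschitz, and \eqref{drift} gives
\begin{equation}\label{drift2}
Pg\le g-\frac\gamma2|\nabla g|^2+\gamma B,\qquad\pi_\gamma g\le B/m.
\end{equation}
As $I\le H^{1/2}\le(1+\delta/2)I$, both $H(x)^{1/2}-I$ and $H(x)^{1/2}-H(y)^{1/2}$ have operator norm at most $\delta/2$.

\begin{lemma}\label{lem:sync}
Let $x_k$ follow \eqref{alg}, and let $z_{k+1}=G(z_k)+\sqrt{2\gamma}\,\xi_{k+1}$ use the same noise. Then $\Phi_k=m|x_k-z_k|^2+4\delta^2g(x_k)$ satisfies
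$\E\Phi_k\le e^{-m\gamma k/2}\,\E\Phi_0+9K$.
\end{lemma}
\begin{proof}
Given the past, the mean of $x_{k+1}-z_{k+1}$ has norm at most $(1-m\gamma)|x_k-z_k|+\gamma\delta|\nabla g(x_k)|$. Its total variance is at most $\gamma\delta^2p/2$. Convexity of the square yields
\[
m\E|x_{k+1}-z_{k+1}|^2\le(1-m\gamma)m\E|x_k-z_k|^2+\gamma\delta^2\E|\nabla g(x_k)|^2+m\gamma\delta^2p/2.
\]
Add $4\delta^2$ times the first inequality of \eqref{drift2} and use $|\nabla g|^2\ge2mg$. This gives $\E\Phi_{k+1}\le(1-m\gamma/2)\E\Phi_k+\frac92m\gamma K$, which we iterate.
\end{proof}

To make two chains meet, we alter their drifts and bound the resulting relative entropy. This is coupling by change of measure; see \cite{Wang,BKS,AC}. Call a process $(Y_k)_{k\le N}$, adapted to a filtration $(\F_k)$, a \emph{steered chain} if
\[
Y_{k+1}\mid\F_k\ \sim\ N\big(G(Y_k)+\gamma w_k,\ 2\gamma H(Y_k)\big)
\]
for some $\F_k$-measurable $w_k$. In the last step only, $H(Y_{N-1})$ may be replaced by any $\F_{N-1}$-measurable matrix between $I$ and $(1+\delta)I$. The \emph{energy} is $\cW=\gamma\sum_{k<N}\E|w_k|^2$.

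\begin{lemma}\label{lem:KL}
A steered chain from $y$ satisfies
\[
KL\big(\operatorname{law}(Y_N)\,\|\,P^N(y,\cdot)\big)\le\tfrac12(1+\delta^2)\cW+\delta^2\big(g(y)+N\gamma B+p/4\big).
\]
\end{lemma}
\begin{proof}
The conditional mean of $Y_{k+1}$ differs from the mean of $P(Y_k,\cdot)$ by $\gamma w_k+\gamma(H(Y_k)-I)\nabla g(Y_k)$. The relative entropy of these two Gaussian laws is thus at most $\frac\gamma2(|w_k|^2+\delta^2|\nabla g(Y_k)|^2)$. A change of covariance in the last step adds $\frac12\sum_i(\lambda_i-1-\log\lambda_i)\le\delta^2p/4$, since the relative eigenvalues $\lambda_i$ lie in $[(1+\delta)^{-1},1+\delta]$. By the chain rule, convexity and data processing, the quantity to be bounded is at most the expected sum of these terms.

Taylor's formula and $\gamma M\le1$ give
\[
\E[g(Y_{k+1})\mid\F_k]\le g(Y_k)-\tfrac\gamma2|\nabla g(Y_k)|^2+\tfrac\gamma2|w_k|^2+\gamma B.
\]
Summing shows that $\frac\gamma2\sum_{k<N}\E|\nabla g(Y_k)|^2\le g(y)+\cW/2+N\gamma B$, and the claim follows.
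\end{proof}

\begin{lemma}\label{lem:meet}
There are an absolute constant $c_0\in(0,1)$ and an integer $N\in[5/(m\gamma),C/(m\gamma)]$ with the following property. For all $x,y$ there are steered chains $X$ from $x$ and $Y$ from $y$ such that $\PP(X_N=Y_N)\ge1/2$, the energy of $X$ is zero, and that of $Y$ is at most
\[
m|x-y|^2+\one\{\delta^2p>c_0\}\,\delta^2p\,(1+\log N).
\]
\end{lemma}
\begin{proof}
Let $n=\lceil5/(m\gamma)\rceil$. Below, $w_k$ is the control of $Y$.

\emph{Case 1: $\delta^2p>c_0$.} Take $N=n$, common noise, and $\gamma w_k=(G(X_k)-G(Y_k))/(n-k)$. In the last step give $Y$ the covariance of $X$, so that $Y_n=X_n$. For $k\le n-2$, the quantities $e_k=\E|X_k-Y_k|^2$ satisfy
\[
\frac{e_{k+1}}{(n-k-1)^2}\le\frac{e_k}{(n-k)^2}+\frac{\gamma\delta^2p}{2(n-k-1)^2}.
\]
Hence $e_k/(n-k)^2\le e_0/n^2+\gamma\delta^2p/(n-k)$ for $k<n$. Summing gives $\cW\le e_0/(n\gamma)+\delta^2p(1+\log n)$.

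\emph{Case 2: $\delta^2p\le c_0$.} For the first $n$ steps use common noise, and let $\gamma w_k$ be the projection of $G(X_k)-G(Y_k)$ onto the centered ball of radius $|x-y|/n$. The energy is at most $|x-y|^2/(n\gamma)$. The function $\psi_k(z)=(|z|-(1-k/n)|x-y|)_+^2$ has a $2$-Lipschitz gradient. At the conditional mean of $X_{k+1}-Y_{k+1}$, the value of $\psi_{k+1}$ is at most $\psi_k(X_k-Y_k)$. So $\E\psi_k(X_k-Y_k)$ starts at zero and grows by at most $\gamma\delta^2p/2$ per step. Therefore $\E|X_n-Y_n|^2\le n\gamma$.

After time $n$ take $w_k=0$ and split the noise into a synchronous and a reflected part, as in \cite{PrW}; see also \cite{LR,EM}. First move each point $z$ to $G(z)+\sqrt\gamma(2H(z)-I)^{1/2}\xi'$, with a common standard normal $\xi'$. Then run two Brownian motions from the resulting points for time $\gamma$, mirror coupled until they meet and equal afterwards. The total covariance is $2\gamma H(z)$. Chains that have met stay together.

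Let $r,r',r''$ be the distances before, between and after the two moves, divided by $\sqrt\gamma$. Let $\phi(r)=\sqrt r+\one\{r>0\}$. Fix $r>0$. Since $\E r'^2\le r^2+c_0$,
\[
\E\sqrt{r'}\le(r^2+c_0)^{1/4}\le\sqrt r+3c_0^{1/4}(1+r)^{-3/2}.
\]
Given $r'$, the variable $r''$ is the value at time one of $r'+2W_t$ stopped at zero, where $W$ is a standard Brownian motion. The square root of this process is a supermartingale, and
\[
\E[\phi(r'')\mid r']\le1+\sqrt{r'}-c(1+r')^{-3/2}.
\]
For $r'\le1$ this holds because absorption has probability at least $c$. For $r'>1$ it follows from It\^o's formula up to the exit from $(r'-\frac12,r'+\frac12)$. Jensen's inequality gives $\E(1+r')^{-3/2}\ge(2+r)^{-3/2}$. Thus, for a small enough $c_0$,
\[
\E\phi(r'')\le\phi(r)-c\,(1+r)^{-3/2}\one\{r>0\}.
\]

Put $r_k=|X_{n+k}-Y_{n+k}|/\sqrt\gamma$, so that $\E\phi(r_0)\le2n^{1/4}$. Let $n'\ge1$ be an integer. By the maximal inequality, $\PP(\sup_kr_k>\sqrt{n'})\le2(n/n')^{1/4}$. Outside that event, $r_{n'}>0$ forces $\sum_k(1+r_k)^{-3/2}\one\{r_k>0\}\ge(n')^{1/4}/3$. This sum has mean at most $Cn^{1/4}$. So $\PP(r_{n'}>0)\le C(n/n')^{1/4}$. Take $n'$ a large absolute multiple of $n$, and $N=n+n'$.
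\end{proof}

We can now prove the two upper bounds.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We use the weighted-seminorm form of Harris' argument \cite{HM}, with the metric
\[
\rho(x,y)=\sqrt m\,|x-y|+2\delta\big(\sqrt{g(x)}+\sqrt{g(y)}\big)\one\{x\ne y\}.
\]
Run \eqref{alg} from $x$ and from $y$, and run $z_k$ from $x$, all with the same noise. Applying Lemma~\ref{lem:sync} to each of the two chains gives
\begin{equation}\label{contr}
\E\rho(x_N,y_N)\le\sqrt2\,e^{-m\gamma N/4}\rho(x,y)+6\sqrt{2K}\le\tfrac12\rho(x,y)+b_0,\qquad b_0=1+9\sqrt K.
\end{equation}

Suppose that $0<\rho(x,y)\le4b_0$. Then $m|x-y|^2$, $\delta^2g(x)$ and $\delta^2g(y)$ are at most $C(1+K)$. By Lemma~\ref{lem:KL}, both chains of Lemma~\ref{lem:meet} have relative entropy at most $L=C(1+\Theta)$. Choose a set $A$ with
\[
P^N(x,A^c)+P^N(y,A)=\eta':=1-\|P^N(x,\cdot)-P^N(y,\cdot)\|_{TV}.
\]
The inequality $\mu(A)\log(1/\nu(A))\le KL(\mu\|\nu)+\log2$ gives
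\[
\tfrac12\le\PP(X_N\notin A)+\PP(Y_N\in A)\le\frac{2(L+\log2)}{\log(1/\eta')}.
\]
Hence $\eta'\ge\eta:=e^{-4L}/16$.

Let $a_0=\eta/(2b_0)$ and $\|f\|_*=\sup_{x\ne y}|f(x)-f(y)|/(1+a_0\rho(x,y))$. For a bounded Borel $f$ with $\|f\|_*\le1$, put $\bar f(x)=\inf_y\{f(y)+a_0\rho(x,y)\}$. This is the minimum of $f$ and an upper semicontinuous function, so it is Borel. It is $a_0$-Lipschitz for $\rho$, and $0\le f-\bar f\le1$. By \eqref{contr},
\[
|P^Nf(x)-P^Nf(y)|\le\|P^N(x,\cdot)-P^N(y,\cdot)\|_{TV}+a_0\big(\tfrac12\rho(x,y)+b_0\big).
\]
If $\rho\le4b_0$, the right side is at most $1-\eta/2+a_0\rho/2$. Otherwise it is at most $1+3a_0\rho/4$, and $a_0\rho>2\eta$. In both cases it is at most $(1-\eta/6)(1+a_0\rho)$. So $P^N$ contracts $\|\cdot\|_*$ by the factor $1-\eta/6$.

Apply this to indicators and integrate in $y$ against $\pi_\gamma$. We have $\rho(x,y)\le2(1+\delta)(\sqrt{g(x)}+\sqrt{g(y)})$ and $b_0\ge(1+\delta)^{3/2}$. With \eqref{drift2}, this gives
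\[
\|P^k(x,\cdot)-\pi_\gamma\|_{TV}\le(1-\eta/6)^{\lfloor k/N\rfloor}\big(1+\sqrt{g(x)}+\sqrt{\kappa p}\big).
\]
The first claim follows. The second follows because $g\le5\kappa^2p$ on the ball defining $\tmix$.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:W}]
Use Lemma~\ref{lem:sync} with $x_0=x$ and $z_0\sim\hat\pi_\gamma$. Stationarity gives $\E|z_0|^2\le(1-m\gamma)^2\E|z_0|^2+2\gamma p$, so $\E|z_0|^2\le2p/m$. Hence $(\E\Phi_0/m)^{1/2}\le R_x$ and
\[
W_2(P^k(x,\cdot),\hat\pi_\gamma)\le e^{-m\gamma k/4}R_x+3\sqrt{K/m}.
\]
Theorem~\ref{thm:PW} and the triangle inequality give \eqref{Wup}.
\end{proof}

\section{Analysis of the Examples}\label{appB}
We shall use the following consequence of the triangle inequality. Suppose that two points of the ball defining $\tmix$ lie in disjoint sets. If the chain from each point stays in its own set up to time $n$ with probability at least $7/8$, then $\tmix>n$.

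\subsection{The Ill-Conditioned Gaussian}
In the notation of Section~\ref{ex1}, let
\[
F(x)=u-\Psi(y),\qquad\Psi(y)=\frac{b}{2a\sqrt{Md}}\sum_{i=1}^d\big(1+\cos(\sqrt My_i)\big).
\]
Since $\delta\le1$, we have $b/(2a)\le1/6$ and $a+b^2/(2a)\le2$.

\begin{lemma}\label{lem:tilt}
At every $x$ with $H(x)=H_+(x)$,
\[
PF(x)-F(x)\ge\gamma\Big(\frac b4\sqrt{Md}-amu-\frac{b^2}{2a}m|u|\Big).
\]
\end{lemma}
\begin{proof}
Let $w=\sqrt My$ and $s=\gamma aM\le1$. The mean increment of $u$ is $-\gamma amu+\gamma b\sqrt{M/d}\sum_i|w_i|$. The next value $w_i'$ is normal with variance $2s$, and its mean is within $s|w_i|+\gamma bm|u|\sqrt{M/d}$ of $w_i$. Using $\cos w_i\ge1-|w_i|$ and $s/2\le1-e^{-s}\le s$, we obtain
\[
\E\cos w_i'-\cos w_i\le-s/2+2s|w_i|+\gamma bm|u|\sqrt{M/d}.
\]
On substituting in $PF-F$, the terms containing $|w_i|$ cancel.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:W}]
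Take $H=H_+$ and $W=W_2(\pi_\gamma,\Pi)$. Then $\int u\,d\pi_\gamma\le W$ and $\int|u|\,d\pi_\gamma\le W+m^{-1/2}$. Integrating Lemma~\ref{lem:tilt} against $\pi_\gamma$ gives $2mW\ge\frac b4\sqrt{Md}-\frac b6\sqrt m\ge\frac b{12}\sqrt{Md}$, which is \eqref{Wlow}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(a)]
Take $H=H_+$ on $\{u>0\}$ and $H=H_-$ elsewhere. Let $L=b\sqrt{Md}/(32m)$. As $\kappa\ge32$, we have $0\le\Psi\le L$ and $m\gamma\le1/32$. On $\{F>0\}$ we have $0<u\le F+L$, so $PF\ge F+m\gamma(6L-2F)$ there.

Since $|\nabla F|^2\le37/36$ and the covariance of a step is at most $4\gamma I$, Gaussian concentration gives $Pe^{-\lambda F}\le\exp(-\lambda PF+3\gamma\lambda^2)$. With $\lambda=mL$, on $\{F>0\}$,
\[
Pe^{-\lambda F}\le e^{-\lambda F}e^{m\gamma\lambda(2F-3L)}\le e^{-\lambda F}+3m\gamma e^{-mL^2}.
\]
The last step is clear if $F\le3L/2$. Otherwise, with $z=\lambda F$, the excess is at most $2m\gamma ze^{-15z/16}\le3m\gamma e^{-2z/3}$.

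Start at $(2L,0)$, where $F\ge L$. By optional stopping, the chain leaves $\{F>0\}\subset\{u>0\}$ by time $n$ with probability at most $(1+3nm\gamma)e^{-mL^2}$. The reflected argument applies from $(-2L,0)$. Both points lie in the required ball, and $mL^2=\delta^2\kappa(p-1)/4096$. Taking $n=\lfloor e^{mL^2}/(48m\gamma)\rfloor$ proves the claim.
\end{proof}

\subsection{The Standard Gaussian}
We use the notation of Section~\ref{ex2}. Three absolute constants are chosen in order: a small $\theta$, a large integer $\Lambda$, and a small $\delta_0$. Through Lemma~\ref{lem:noise}, the constants $c,C$ do not depend on these choices. Replacing $\delta$ by $\min(\delta,\delta_0)$ only changes the constants in the theorem. So we assume $\delta\le\delta_0$ and $h\le\delta^3$; then $J$ is of order $\log(1/h)$.

We first let the preconditioner be random and depend on the past. Both features are removed at the end. Fix $\sigma=\pm1$, set $X_0=0$, and let
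\[
X_{t+1,i}=(1-ha_{t,i})X_{t,i}+\sqrt{2ha_{t,i}}\,\xi_{t+1,i},\qquad a_{t,i}\in\{1,1+\delta\}.
\]
Let $\F_t$ be generated by $(a_s,\xi_{s+1})_{s<t}$. Given $\F_t$, the $a_{t,i}$ are independent of each other and of $\xi_{t+1}$, with
\begin{equation}\label{control}
\PP(a_{t,i}=1+\delta\mid\F_t)=\frac12-\frac\sigma4\sum_{l\in\{\ell_t,\ell_t+1\}}\cos(\omega_lX_{t,i}).
\end{equation}
It remains to define the $\F_t$-measurable index $\ell_t\in\{0,\dots,J\}$.

Let $\Omega$ consist of all the nonzero numbers $\omega_j$, $\omega_j+\omega_l$ and $|\omega_j-\omega_l|$. Then $|\Omega|\le CJ^2$. Each $\omega\in\Omega$ satisfies $\omega\ge\omega_0\ge h^{-2/5}$ and $\omega^2h\le40/\Lambda$. Define martingales by $\cM_\omega(t)=0$ for $t\le0$ and
\[
\cM_\omega(t+1)-\cM_\omega(t)=\frac1{\omega\sqrt{hp}}\sum_{i=1}^p\big(\zeta_i-\E[\zeta_i\mid\F_t]\big),
\]
where $\zeta_i=\cos(\omega X_{t,i}+\omega\sqrt{2ha_{t,i}}\,\xi_{t+1,i})-\cos(\omega X_{t,i})$. The $\zeta_i$ are conditionally independent and $|\zeta_i|\le2\omega\sqrt h\,|\xi_{t+1,i}|$. Hence
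\begin{equation}\label{subg}
\E\big[e^{z(\cM_\omega(t+1)-\cM_\omega(t))}\mid\F_t\big]\le e^{Cz^2}\qquad(z\in\R).
\end{equation}
Put $\Delta_t(r)=\max_{\omega\in\Omega}|\cM_\omega(t)-\cM_\omega(t-r)|$ and, for $1\le j\le J$,
\[
N_j(t)=T_j^{-3/2}\sum_{r\ge1}e^{-r/T_j}\Delta_t(r),\qquad D_j(t)=\frac{\#\{s:\ t-T_j\le s<t,\ \ell_s>j\}}{T_j}.
\]
The first quantity measures recent noise on the time scale of level $j$. The second measures how often the control was occupied with faster levels. At time $t$, call level $j$ \emph{flagged} if $\max\{N_j(t)/(\delta\sqrt p),D_j(t)\}>\theta$, and \emph{corrupt} if this maximum exceeds $2\theta$. Level $0$ is always flagged and corrupt. Let $\ell_t$ be the largest flagged level, with $\ell_t=0$ for $t\le0$. This defines the process recursively in time.

We next expand $f_\omega(X_s)$. For $\omega\in\Omega$ put
\begin{gather*}
\lambda_\omega=\frac{e^{-\omega^2h}+e^{-\omega^2h(1+\delta)}}2,\qquad
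\varrho_\omega=\frac{e^{-\omega^2h}-e^{-\omega^2h(1+\delta)}}{8(1-\lambda_\omega)},\qquad
k_\omega(r)=(1-\lambda_\omega)\lambda_\omega^{r-1},\\
U_\omega(s)=\sum_{l\in\{\ell_s,\ell_s+1\}}(f_{\omega+\omega_l}+f_{\omega-\omega_l})(X_s),\\
n_\omega(s)=\omega\sqrt{h/p}\,\sum_{r\ge1}k_\omega(r)\big(\cM_\omega(s)-\cM_\omega(s-r)\big).
\end{gather*}
We have $|U_\omega|\le4$ and $\sum_{r\ge1}k_\omega(r)=1$. Since $\omega^2h$ and $\delta$ are small,
\begin{equation}\label{kernel}
\frac{\omega^2h}2\le1-\lambda_\omega\le2\omega^2h,\qquad\frac\delta{10}\le\varrho_\omega\le\frac\delta4,\qquad k_\omega(r)\le3\omega^2h\,e^{-r/T_j}\ \text{ if }\omega\ge\frac{\omega_j}2.
\end{equation}
Let $\mathcal G_t=\{\max_{s<t}|X_s|\le h^{-1/30}\sqrt p\}$.

\begin{lemma}\label{lem:expand}
For all $t$, $\E e^{|X_t|^2/4}\le e^{2p}$ and $\PP(\mathcal G_t^c)\le t\,h^p$. On $\mathcal G_t$, for $\omega\in\Omega$ and $1/(2h)\le s\le t$,
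\[
\Big|f_\omega(X_s)-\sigma\varrho_\omega\sum_{r=1}^sk_\omega(r)U_\omega(s-r)-n_\omega(s)\Big|\le5\delta^{11/10}.
\]
\end{lemma}
\begin{proof}
Gaussian integration gives
\[
\E[e^{X_{t+1,i}^2/4}\mid\F_t,a_t]=(1-ha_{t,i})^{-1/2}e^{(1-ha_{t,i})X_{t,i}^2/4}.
\]
So $\E e^{|X_{t+1}|^2/4}\le e^{2hp}(\E e^{|X_t|^2/4})^{1-h}$. The moment bound follows by induction. Markov's inequality then gives $\PP(\mathcal G_t^c)\le t\exp(2p-h^{-1/15}p/4)\le t\,h^p$.

By \eqref{control}, the identity $\E\cos(\omega x+\omega\sqrt{2ha}\,\xi)=e^{-\omega^2ha}\cos(\omega x)$ and the product formula for cosines,
\[
f_\omega(X_{s+1})=\lambda_\omega f_\omega(X_s)+\sigma(1-\lambda_\omega)\varrho_\omega U_\omega(s)+\omega\sqrt{h/p}\,\big(\cM_\omega(s+1)-\cM_\omega(s)\big)+e_s.
\]
The error $e_s$ comes from the drift $-ha_{s,i}X_{s,i}$, and $|e_s|\le2\omega h|X_s|/\sqrt p$. Iterate this identity. Summation by parts turns the martingale terms into $n_\omega(s)$. On $\mathcal G_t$ the errors contribute at most $4h^{-1/30}/\omega\le4h^{11/30}\le4\delta^{11/10}$. The initial value contributes $\lambda_\omega^s\le\exp(-h^{-4/5}/2)\le h$.
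\end{proof}

\begin{lemma}\label{lem:decode}
Let $t\ge1/h$. On $\mathcal G_t$, every level $j$ that is not corrupt at time $t$ has $\sigma_j(X_t)=\sigma$.
\end{lemma}
\begin{proof}
Fix such a $j$, so that $N_j(t)\le2\theta\delta\sqrt p$ and $D_j(t)\le2\theta$. All averages below are over $t-T_j\le s<t$. The definition of $N_j$ gives
\begin{equation}\label{avg}
\sum_{r=1}^{T_j}\Delta_t(r)\le e\,T_j^{3/2}N_j(t).
\end{equation}

\emph{Step 1: interference between levels is small.} Let $\omega\in\Omega\cap[\omega_j/2,2\omega_{j+1}]$, so that $\omega^2h\le40\Lambda/T_j$. Since $\Delta_s(r)\le\Delta_t(t-s)+\Delta_t(t-s+r)$, \eqref{kernel} gives
\[
|n_\omega(s)|\le C\sqrt{\frac{\Lambda}{pT_j}}\,\Big(\Delta_t(t-s)+\Lambda\sqrt{T_j}\,N_j(t)\Big).
\]
By \eqref{avg} and Lemma~\ref{lem:expand}, the maximum of $|f_\omega(X_s)|$ over these $\omega$ has average at most $C\Lambda^{3/2}\delta$.

\emph{Step 2: the value of level $j$.} If $\ell_s\le j$, then $U_{\omega_j}(s)$ equals $\one\{\ell_s\in\{j-1,j\}\}$, which comes from $f_0=1$, plus at most four terms covered by Step 1. We have $k_{\omega_j}\le30/T_j$. So the lags $r\le T_j$ with $\ell_{t-r}>j$ have total $k_{\omega_j}$-weight at most $60\theta$. The lags $r>T_j$ have weight at most $e^{-10}$. Also $|n_{\omega_j}(t)|\le CN_j(t)/\sqrt p\le C\theta\delta$. Writing
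\[
Q=\sum_{r=1}^{T_j}k_{\omega_j}(r)\,\one\{\ell_{t-r}\in\{j-1,j\}\},
\]
we obtain from Lemma~\ref{lem:expand} and the choice of constants that
\begin{equation}\label{signal}
|\sigma f_{\omega_j}(X_t)-\varrho_{\omega_j}Q|\le\delta\big(e^{-10}+C\theta+C\Lambda^{3/2}\delta+5\delta^{1/10}\big)\le\delta/100.
\end{equation}

\emph{Step 3: a corrupt level was flagged in time.} Suppose that level $j-1$ is corrupt at time $t$. We claim that it is flagged at all but a fraction $12\Lambda^{-1/2}$ of the times $s$. This is clear if $j=1$. If $D_{j-1}(t)>2\theta$, then $D_{j-1}(s)\ge D_{j-1}(t)-1/\Lambda>\theta$ for every $s$. In the remaining case $N_{j-1}(t)>2\theta\delta\sqrt p$. Splitting the sum defining $N_{j-1}(t)$ at $r=t-s$ gives
\[
N_{j-1}(t)-N_{j-1}(s)\le T_{j-1}^{-3/2}\sum_{r=1}^{T_j}\Delta_t(r)+T_{j-1}^{-1/2}\Delta_t(t-s).
\]
By \eqref{avg}, the right side has average at most $6\Lambda^{-1/2}N_j(t)\le12\Lambda^{-1/2}\theta\delta\sqrt p$. Markov's inequality proves the claim. Consequently $Q\ge1-e^{-10}-60\theta-360\Lambda^{-1/2}\ge1/2$.

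\emph{Step 4: induction on $j$.} If level $j-1$ is corrupt, Step 3 and \eqref{signal} give $\sigma f_{\omega_j}(X_t)\ge\delta/25$, so $\sigma_j(X_t)=\sigma$. Otherwise $\sigma_{j-1}(X_t)=\sigma$ by induction. Since \eqref{signal} gives $\sigma f_{\omega_j}(X_t)\ge-\delta/100$, again $\sigma_j(X_t)=\sigma$.
\end{proof}

We now show that many levels are rarely flagged together. Attach to a pair $(j,t)\in\{1,\dots,J\}\times\mathbb Z$ the interval $I(j,t)=(t-2T_j,\,t-2T_{j+1}]$. Call a finite family of pairs \emph{separated} if their intervals are disjoint. Let $\chi(j,t)=\one\{N_j(t)>\theta\delta\sqrt p\}$, and let $A(j,t)$ be the indicator that level $j$ is flagged at time $t$.

\begin{lemma}\label{lem:noise}
Every separated family $(j_i,t_i)_{i\le n}$ satisfies $\E\prod_i\chi(j_i,t_i)\le q^n$, where $q=2|\Omega|e^{-c\theta^2\delta^2p}$.
\end{lemma}
\begin{proof}
As $\sum_{r\ge1}e^{-r/(2T_j)}\le2T_j$, the variable $N_j(t)$ is at most a weighted average over $r$ of $2T_j^{-1/2}e^{-r/(2T_j)}\Delta_t(r)$, with deterministic weights. Apply Jensen's inequality, and bound the exponential of each maximum by the sum over frequencies and signs. For $z>0$ this gives
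\[
\E\exp\Big(z\sum_iN_{j_i}(t_i)\Big)\le(2|\Omega|)^n\sup\E e^{zZ}.
\]
The supremum is over deterministic lags $r_i$, frequencies $\nu_i\in\Omega$ and signs in
\[
Z=\sum_i\pm2T_{j_i}^{-1/2}e^{-r_i/(2T_{j_i})}\big(\cM_{\nu_i}(t_i)-\cM_{\nu_i}(t_i-r_i)\big).
\]
The absolute coefficients of the increments ending at time $s$ sum to at most $\sum_jV_j(s)$, where
\[
V_j(s)=2T_j^{-1/2}\sum_{i:\,j_i=j,\ t_i\ge s}e^{-(t_i-s)/(2T_j)}.
\]
Suppose that $n_j$ of the pairs have level $j$. Their times are at least $T_j$ apart, so $\|V_j\|_\infty\le CT_j^{-1/2}$. Also $\|V_j\|_1\le Cn_jT_j^{1/2}$. Since the $T_j$ decrease geometrically,
\[
\sum_s\Big(\sum_jV_j(s)\Big)^2\le2\sum_j\|V_j\|_1\sum_{l\le j}\|V_l\|_\infty\le Cn.
\]
H\"older's inequality at each time, \eqref{subg} and successive conditioning give $\E e^{zZ}\le e^{Cz^2n}$. Apply Markov's inequality with $z=\theta\delta\sqrt p/(2C)$.
\end{proof}

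\begin{lemma}\label{lem:flags}
If $q\le\theta^2/(16J^2)$, every separated family $(j_i,t_i)_{i\le n}$ satisfies $\E\prod_iA(j_i,t_i)\le(2q)^n$.
\end{lemma}
\begin{proof}
Let $\mathcal P(j,t)$ be the set of ordered pairs of integers $s,s'\in[t-T_j,t-2T_{j+1}]$ with $|s-s'|\ge2T_{j+1}$. It has at most $T_j^2$ elements. If $D_j(t)>\theta$, at least $(\theta T_j-6T_{j+1})^2\ge(\theta T_j/2)^2$ of them have $\ell_s,\ell_{s'}>j$. Therefore
\begin{equation}\label{branch}
A(j,t)\le\chi(j,t)+\frac4{\theta^2T_j^2}\sum_{(s,s')\in\mathcal P(j,t)}\ \sum_{l,l'>j}A(l,s)A(l',s').
\end{equation}
In each summand, $I(l,s)$ and $I(l',s')$ are disjoint subsets of $I(j,t)$. So replacing $(j,t)$ by these two pairs keeps a family separated.

We prove a more general claim. A product over a separated family, with $n_1$ factors of type $\chi$ and $n_2$ of type $A$, has expectation at most $q^{n_1}(2q)^{n_2}$. Induct on the sum of $3^{J-j}$ over the factors of type $A$. If there are none, use Lemma~\ref{lem:noise}. Otherwise apply \eqref{branch} to one of them. Each resulting product has a smaller induction index, and $q+4\theta^{-2}J^2(2q)^2\le2q$ closes the induction.
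\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}(b)}
\begin{proof}
The constants $\theta,\Lambda,\delta_0$ are now fixed. The hypothesis $\delta^2p\ge C\log\log(1/h)$ ensures that $q\le\theta^2/(16J^2)$ and $8q\le e^{-c\delta^2p}$. Let $t\ge t_0=\lceil1/h\rceil$. By Lemma~\ref{lem:decode}, on $\mathcal G_t$ the event $X_t\notin S_\sigma$ requires at least $J/2$ of the levels $1,\dots,J$ to be flagged at time $t$. Pairs with the same time and distinct levels are separated. Lemmas~\ref{lem:expand} and~\ref{lem:flags} therefore give
\begin{equation}\label{hold}
\PP(X_t\notin S_\sigma)\le2^J(2q)^{J/2}+t\,h^p\le(1+t)\varpi,\qquad\varpi=h^{c_1\delta^2p},
\end{equation}
for an absolute constant $c_1>0$.

We now pass to a deterministic function of the current state, by dynamic programming. Let $n=\lfloor\varpi^{-1/3}\rfloor$ and $\alpha=1-1/n$. Since $\delta^2p$ is large, $n\ge t_0$. For $a\in\{1,1+\delta\}^p$, let $P_a$ be the kernel with constant preconditioner $\operatorname{diag}(a)$. By the contraction principle, the equation
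\[
v=\one_{S_\sigma^c}+\alpha\min_aP_av
\]
has a bounded nonnegative Borel solution. Let $H_\sigma(x)=\operatorname{diag}(a)$, where $a$ is the first minimizer at $x$ in a fixed ordering. This map is Borel, and its kernel $P_\sigma$ satisfies
\begin{equation}\label{value}
v(x)=\sum_{k\ge0}\alpha^kP_\sigma^k(x,S_\sigma^c).
\end{equation}
For the randomized process, $v(X_t)\le\one\{X_t\notin S_\sigma\}+\alpha\E[v(X_{t+1})\mid\F_t]$. Iterating and using \eqref{hold},
\[
\E v(X_{t_0})\le\varpi\sum_{k\ge0}\alpha^k(1+t_0+k)\le2n^2\varpi.
\]
Lemma~\ref{lem:expand} gives $\PP(|X_{t_0}|>3\sqrt p)\le e^{-p/4}<1/2$. So there is a point $x_\sigma$ with $|x_\sigma|\le3\sqrt p$ and $v(x_\sigma)\le4n^2\varpi$. By \eqref{value} and $\alpha^{-n}\le4$, the $P_\sigma$-chain from $x_\sigma$ visits $S_\sigma^c$ at one of the times $0,\dots,n$ with probability at most $16n^2\varpi\le1/8$.

Carry this out for both signs. Set $H=H_{+1}$ on $S_{+1}$ and $H=H_{-1}$ elsewhere. From $x_\sigma$, the chain with preconditioner $H$ agrees with the $P_\sigma$-chain until it leaves $S_\sigma$. In the original scale, both starting points lie in the ball defining $\tmix$. Hence
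\[
\tmix\ge n+1\ge h^{-c_1\delta^2p/3}\ge(m\gamma)^{-1-c\delta^2p}.\qedhere
\]
\end{proof}
\end{appendices}
\end{document}
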